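# A Short Convergence Proof for the Greedy Selection of Inducing Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we give a short proof of the convergence theorem of Kom Samo and Roberts for the greedy selection of inducing points. The proof uses no covariance update, no auxiliary sequence and no diminishing-returns property. It compares the selected point with the data point that is currently worst predicted. The resulting inequality gives termination, the rate $1-1/n$ for $n$ data points, and an explicit bound on the error at termination. We also prove their result on the existence of smooth Cox processes by an explicit formula.

## 1. INTRODUCTION

Inference on a Poisson point process with a Gaussian Process (GP) prior becomes cheap when the log-intensity can be summarised by its values at a few inducing points. Kom Samo & Roberts (2015) choose these points one at a time, each time removing as much predictive variance at the data as possible, on average over sampled hyper-parameters. Their main theorem says that the procedure terminates, converges linearly, and accounts for all of the variance as its tolerance goes to zero. We prove the whole theorem from two facts: an extra predictor never increases a least-squares error, and a variable predicts itself exactly. We also give a shorter proof of the only other proposition in their paper.

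## 2. RELATED WORK

The only earlier proof of the theorem that we know is that of Kom Samo & Roberts (2015, Appendices B and C). They show separately that the utilities are positive, bounded and increasing, the last by a rank-one update of conditional covariance matrices. They then obtain the rate from a diminishing-returns principle and a comparison with an auxiliary sequence, much as Nemhauser et al. (1978) analyse submodular maximisation. Variance reduction is not submodular in general (Das & Kempe, 2008; 2011), so this step leaves a gap. Section 4 contains a counterexample to the principle.

The closest other work concerns pivoted Cholesky factorisation (Harbrecht et al., 2012), which corresponds to one kernel and to inducing points taken among the data. Chen et al. (2022, Theorem B.2) analyse pivoting on the largest residual diagonal entry, whose worst-case relative trace error after $k$ steps is $1-k/n$. For random pivots, Steinerberger (2024, Section 1.2) derives an expected contraction by $1-1/n$ from their formula for the mean residual and the Cauchy–Schwarz inequality. Fornace & Lindsey (2024) obtain spectral bounds for greedy trace maximisation through determinantal point processes. These results do not cover several kernels sharing inducing points that may lie outside the data.

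We borrow from diagonal pivoting the classical idea of looking at the largest residual variance, which is at least the mean one. Our contribution is to notice that this idea, applied after averaging over hyper-parameters and used only to supply a competitor for the greedy choice, proves the entire theorem.

## 3. MODEL

### 3.1. Setup

Let $\mathcal D=\{s_1,\dots,s_n\}$, $n\ge1$, be data points in a domain $\mathcal S\subset\mathbb R^d$. Let $\theta_1,\dots,\theta_N$ be kernel hyper-parameters drawn from a prior $p_\theta$. Our statements hold for every outcome of the draws, so we treat them as fixed.

We write $g_i$ for a centred GP on $\mathcal S$ with hyper-parameters $\theta_i$, and $\Sigma_{XY}(\theta_i)$ for the covariance matrix between its values on finite sets $X$ and $Y$. The kernels need not be stationary, and the inverse of a singular covariance matrix means its pseudo-inverse.

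### 3.2. Tractability discussion

The Poisson likelihood involves an intensity $\lambda$ only through $\lambda(s_1),\dots,\lambda(s_n)$ and $\int_{\mathcal S}\lambda$. Kom Samo and Roberts put a prior directly on these numbers and justify this with the following auxiliary result.

**Proposition 1.** *Let $\mathcal S$ be compact with positive volume, let $s_1,\dots,s_n\in\mathcal S$ be distinct, and let $\mathbb Q$ be any probability distribution on $(0,\infty)^{n+1}$. There is a stochastic process $\lambda$ on $\mathcal S$ with positive $\mathcal C^\infty$ paths such that*
$$\Big(\lambda(s_1),\dots,\lambda(s_n),\int_{\mathcal S}\lambda(x)\,dx\Big)\sim\mathbb Q .$$

The original statement assumes that $\mathbb Q$ has a density. It leaves distinctness and positive volume implicit, and is false without them. Its proof tunes an exponential factor by the intermediate value theorem. We instead match the values with standard narrow bumps, and supply the missing mass with a polynomial that vanishes at the data (see Appendix A).

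### 3.3. Selection of inducing points

The utility of a finite set $A\subset\mathcal S$ and the average total variance are
$$\tilde{\mathcal U}(A)=\frac1N\sum_{i=1}^N\operatorname{Tr}\big(\Sigma_{\mathcal DA}(\theta_i)\,\Sigma_{AA}(\theta_i)^{-1}\,\Sigma_{A\mathcal D}(\theta_i)\big),\qquad w_\infty=\frac1N\sum_{i=1}^N\operatorname{Tr}\Sigma_{\mathcal D\mathcal D}(\theta_i),$$
with $\tilde{\mathcal U}(\varnothing)=0$. We assume $w_\infty>0$, since otherwise the stopping test below reads $0/0$.

> **Algorithm 1** (Kom Samo & Roberts, 2015). Fix $0<\alpha<1$, and set $A_0=\varnothing$, $u_0=0$. For $k=1,2,\dots$:
>
> 1. Choose $s'_k\in\mathcal S$ maximising $\tilde{\mathcal U}(A_{k-1}\cup\{s\})$ over $s\in\mathcal S$.
> 2. Set $A_k=A_{k-1}\cup\{s'_k\}$ and $u_k=\tilde{\mathcal U}(A_k)$.
> 3. If $(u_k-u_{k-1})/u_k\le\alpha$, stop and return $A_k$ and $u_f(\alpha)=u_k$.

The infinite sequence $(u_k)$ is the one obtained by ignoring step 3. Here is the main theorem, with an explicit bound added to part (b).

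**Proposition 2.** *For any $\mathcal D$, $\alpha$, $N$ and $p_\theta$:*

*(a) Algorithm 1 stops after finitely many steps, and $u_k$ converges to $w_\infty$ at least linearly with rate $1-1/n$:*
$$0\le w_\infty-u_k\le\Big(1-\frac1n\Big)(w_\infty-u_{k-1})\qquad(k\ge1).\tag{1}$$

*(b) The returned utility satisfies $0\le w_\infty-u_f(\alpha)\le(n-1)\,\alpha\,w_\infty$. In particular, $u_f(\alpha)\to w_\infty$ as $\alpha\to0$.*

The idea of the proof is that $w_\infty-u_{k-1}$ is a sum of $n$ prediction errors, one for each data point. Selecting the worst predicted data point would erase the largest term and increase none of the others. The algorithm does at least as well, which is (1). The other claims follow by iterating and rearranging (1). *(See Appendix B for the full proof.)*

## 4. DISCUSSION

The proofs in the appendix do not depend on this section.

**Comparison with the original proof**

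The original argument asserts that a point gains more utility when added earlier than when added later. To see that this can fail, take $N=1$ and $g_1(s)=Z_1\cos s+Z_2\sin s$, where $Z_1,Z_2$ are independent standard normal variables. The kernel $\cos(s-t)$ is stationary, and $\tilde{\mathcal U}(\{t\})=\sum_j\cos^2(s_j-t)$. For $\mathcal D=\{0,\frac\pi4,\frac\pi2,\pi,2\pi\}$ we get
$$\tilde{\mathcal U}(\{\tfrac\pi2\})=\tfrac32,\qquad \tilde{\mathcal U}(\{\tfrac\pi4\})=3,\qquad \tilde{\mathcal U}(\{\tfrac\pi4,\tfrac\pi2\})=5,$$
the last because the two values determine $g_1$. The point $\pi/2$ thus gains $3/2$ when added first and $2$ when added second. Our proof never compares gains at different stages.

**Inexact maximisation**

In practice step 1 is carried out approximately, by Bayesian optimisation. Our proof only needs $s'_k$ to be as useful as the worst predicted data point. Proposition 2 therefore holds for any optimiser, provided its proposal is compared with that point and the better of the two is kept. The supremum in step 1 need not even be attained.

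**Number of inducing points**

Suppose the algorithm stops at step $K$. Then $K\ge2$, and $u_{k-1}<(1-\alpha)u_k$ for $2\le k<K$. With (1), this gives
$$w_\infty/n\le u_1\le(1-\alpha)^{K-2}u_{K-1}\le e^{-\alpha(K-2)}w_\infty .$$
Hence $K\le2+\alpha^{-1}\log n$.

**Sharpness of the rate**

For general kernels the rate cannot be improved, so the bound $1-k/n$ for diagonal pivoting does not carry over. Let $N=n\ge2$ and $0<q<1-1/n$. Take distinct points $t_1,t_2,\dots\in\mathcal S\setminus\mathcal D$ and independent standard normal variables $Z_1,Z_2,\dots$, and put
$$g_i(t_m)=Z_m,\qquad g_i(s_i)=\sum_{m\ge1}\sqrt{(1-q)q^{m-1}}\,Z_m,\qquad g_i=0\ \text{elsewhere}.$$
Once $t_1,\dots,t_{k-1}$ are selected, a data point gains $q^{k-1}/n$, a point $t_m$ with $m\ge k$ gains $(1-q)q^{m-1}$, and any other point gains nothing. Since $1-q>1/n$, the algorithm selects $t_k$. Thus $w_\infty-u_k=q^k$ for every $k$.

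## 5. SUMMARY

In this paper we derive the convergence theorem of Kom Samo and Roberts from one comparison per step. The argument removes the gap in the original proof, bounds the error at termination and extends to safeguarded inexact maximisation. Their existence result for smooth Cox processes follows from an explicit formula.

## Appendix

### A. Every finite-dimensional prior is realised by a smooth intensity

*Proof of Proposition 1.* Fix a $\mathcal C^\infty$ function $\phi:\mathbb R^d\to[0,1]$ with $\phi(0)=1$ and $\phi(x)=0$ for $\|x\|\ge\frac12$. Its support lies in a unit cube, so $\int\phi\le1$. Let $\delta$ be the least distance between two data points, with $\delta=1$ if $n=1$. Let $h$ be the polynomial $\prod_j\|x-s_j\|^2$, scaled so that $\int_{\mathcal S}h=1$.

Draw $(y_1,\dots,y_n,I)\sim\mathbb Q$ and set
$$\varepsilon=\min\Big\{\delta,\Big(\frac{I}{2\sum_jy_j}\Big)^{1/d}\Big\},\qquad b(x)=\sum_{j=1}^ny_j\,\phi\Big(\frac{x-s_j}{\varepsilon}\Big),\qquad \lambda=b+\Big(I-\int_{\mathcal S}b\Big)h .$$

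Then $\lambda$ is $\mathcal C^\infty$ and $\int_{\mathcal S}\lambda=I$. As $\varepsilon\le\delta$ and $h(s_j)=0$, we have $\lambda(s_j)=y_j>0$. As $\int_{\mathcal S}b\le\varepsilon^d\sum_jy_j\le I/2$ and $h>0$ off the data, $\lambda$ is positive there too. Finally, $\lambda(x)$ is jointly continuous in $(x,y_1,\dots,y_n,I)$, so it is a measurable stochastic process. ∎

### B. Proof of convergence of Algorithm 1

*Proof of Proposition 2.* For a finite set $A\subset\mathcal S$, define the average least-squares error at $s_j$ by
$$v_j(A)=\frac1N\sum_{i=1}^N\ \min_{c\in\mathbb R^A}\ \mathrm E\Big[\Big(g_i(s_j)-\sum_{a\in A}c_a\,g_i(a)\Big)^2\Big].$$
By definition, $v_j(A)$ is non-negative, does not increase when $A$ grows, and is zero when $s_j\in A$. Each minimum is the usual predictive variance $\Sigma_{s_js_j}-\Sigma_{s_jA}\Sigma_{AA}^{-1}\Sigma_{As_j}$.¹ Summing over $j$ gives
$$w_\infty-\tilde{\mathcal U}(A)=\sum_{j=1}^nv_j(A).$$

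(a) Fix $k\ge1$ and choose $J$ maximising $v_J(A_{k-1})$. Since $s_J$ is a candidate in step 1,
$$0\le w_\infty-u_k\le\sum_{j=1}^nv_j(A_{k-1}\cup\{s_J\})\le\sum_{j\ne J}v_j(A_{k-1})\le\Big(1-\frac1n\Big)(w_\infty-u_{k-1}).$$
This is (1). Iterating it gives $0\le w_\infty-u_k\le(1-1/n)^kw_\infty$. Hence $u_k>0$ for $k\ge1$ and $u_k\to w_\infty>0$. It follows that $(u_k-u_{k-1})/u_k\to0$, so the algorithm stops.

(b) Inequality (1) rearranges to $0\le w_\infty-u_k\le(n-1)(u_k-u_{k-1})$. At the stopping step, $u_k=u_f(\alpha)$ and $u_k-u_{k-1}\le\alpha u_k\le\alpha w_\infty$, which gives the stated bound. ∎

¹ For completeness, put $c_0=\Sigma_{AA}^{-1}\Sigma_{As_j}$, so that $\Sigma_{AA}c_0=\Sigma_{As_j}$. The expectation equals $\Sigma_{s_js_j}-\Sigma_{s_jA}c_0+(c-c_0)^T\Sigma_{AA}(c-c_0)$, which is least at $c=c_0$. The equation for $c_0$ also holds with a pseudo-inverse: $\Sigma_{AA}z=0$ forces $\sum_az_ag_i(a)=0$ almost surely, so $\Sigma_{As_j}$ is orthogonal to the null space of $\Sigma_{AA}$.
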